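# Sharp rates of Schur-complement-free methods with few factorizations for uniformly stable three-by-three block saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the three-by-three block saddle-point problem can be solved without Schur complements when a fixed number of matrices is factorized. Let $\kappa$ be the condition number of $BA^{-1}B^\top$, and assume that the Cahouet–Chabard constant of the problem, a measure of uniform inf-sup stability, is at most a fixed $K>1$. First, consider GMRES with the block triangular preconditioner of Li and Xiong, with the best a priori choice of its parameter $\alpha$ and a sufficiently small parameter $\beta$. For large $\kappa$, it needs $\Theta(\kappa^{\gamma/2}\log(1/\varepsilon))$ steps in the worst case to reduce a weighted residual by $\varepsilon\le1/\kappa$, where $\gamma=\pi/(2\pi-2\arccos K^{-1/2})$. The same holds for the matrix that governs GMRES-accelerated ADMM. Second, among all methods built from the projection onto $\ker C$ and solves with $r$ matrices $A+\alpha_i^{-1}B^\top B$ chosen in advance, the optimal worst-case number of solves for halving the energy error is $\Theta(\kappa^{1/(4r)})$. The constants depend only on $K$ and $r$.

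**Keywords:** three-by-three block saddle-point problem; block triangular preconditioner; GMRES method; optimal parameter; numerical range; complexity

**MSC 2020:** 65F08, 65F10, 65Y20

## 1. Introduction

Linear systems with a three-by-three block saddle-point structure occur in mixed finite element methods for flow and electromagnetic problems, and as the optimality conditions of the quadratic program
$$\min\Bigl\{\tfrac12x^\top Ax-f^\top x-h^\top z\Bigr\}\quad\text{s.t.}\quad Bx+C^\top z=g .$$
They can be written as
$$\mathcal A\mathrm u=\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\-g\\h\end{pmatrix},\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$ have full row rank, and $p<m$. Throughout, $S=BA^{-1}B^\top$ has its spectrum in $[\mu,\Lambda]\subset(0,\infty)$, and $\kappa=\Lambda/\mu$.

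Huang and Ma [12] and Xie and Li [20] studied block preconditioners built from the Schur complements $S$ and $CS^{-1}C^\top$; see [4] for a survey. These matrices are usually dense, and many preconditioners have been designed to avoid them. Examples are the shift-splitting preconditioners [7], [1] and the alternating splitting preconditioner [18]. Greif [11] replaced the second Schur complement by a BFBt approximation. Li and Xiong [14] proposed the block triangular preconditioner
$$P_{NBT}=\begin{pmatrix}A&B^\top&0\\-B&\alpha I&-C^\top\\0&0&\beta I+\alpha^{-1}CC^\top\end{pmatrix},\tag{1.2}$$
which requires factorizations of $A+\alpha^{-1}B^\top B$ and $\beta I+\alpha^{-1}CC^\top$ only. They proved that the associated stationary iteration converges for all $\alpha,\beta>0$ and that GMRES terminates within $m+p+1$ steps. These results leave open the rate of GMRES, the best $\alpha$, and whether the same factorizations could be put to better use.

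The closest quantitative work concerns the alternating direction method of multipliers (ADMM), which uses the same two factorizations with $\beta=0$. With $\alpha=\sqrt{\mu\Lambda}$, it needs $O(\sqrt\kappa\log(1/\varepsilon))$ steps [9]. Zhang and White [21] showed that GMRES acceleration does not improve this order in the worst case. They nevertheless observed about $\kappa^{1/4}$ steps in practice. They derived that order from two assumptions, near normality of the iteration matrix and a condition on its nonreal eigenvalues, for which they gave heuristic and numerical support. The dependence on the parameter is studied in [22].

We answer the three questions above in terms of a stability constant of the problem itself. Put $\Sigma(\alpha)=(C(S+\alpha I)^{-1}C^\top)^{-1}$, let $\chi(\alpha)$ be the smallest number such that
$$\Sigma(\alpha)\le\chi(\alpha)\bigl(\Sigma(0)+\alpha(CC^\top)^{-1}\bigr),\tag{1.3}$$
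and let $\chi=\sup_{\alpha>0}\chi(\alpha)$. The matrix in parentheses is the algebraic form of the Cahouet–Chabard approximation [6]. Bounds for $\chi$ are uniform inf-sup conditions of the kind studied in [16], [15]. For fixed $K>1$, let $\mathcal P(\mu,\Lambda,K)$ be the class of all systems (1.1), of any dimensions, with the spectrum of $S$ in $[\mu,\Lambda]$ and with $\chi\le K$. Define
$$\vartheta=\arccos\frac1{\sqrt K},\quad\gamma=\frac{\pi}{2(\pi-\vartheta)},\quad\varrho=\max\Bigl\{1,\min\Bigl\{\frac\alpha\mu,\frac\Lambda\alpha\Bigr\}\Bigr\},\quad\Phi(\alpha)=\kappa^{1/2}\varrho^{\gamma-1}.\tag{1.4}$$

We prove two worst-case results on this class, for large $\kappa$ and in exact arithmetic.

1. Let $\alpha\in[\mu,\Lambda]$ and $0\le\alpha\beta\le\lambda_{\min}(CC^\top)$. Then GMRES with $P_{NBT}$, in a weighted norm, needs $\Theta(\Phi(\alpha)\log(1/\varepsilon))$ steps to reduce the residual by $\varepsilon\le1/\kappa$. The lower bound holds for all $\alpha>0$ and $\beta\ge0$. The optimal order is attained at $\alpha=\sqrt{\mu\Lambda}$, where $\Phi=\kappa^{\gamma/2}$. The exponent $\gamma/2$ increases from $1/4$ to $1/2$ as $K$ runs through $(1,\infty)$. The same bounds hold for ADMM, without the two assumptions of [21].
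2. Suppose that a method may use the projection onto $\ker C$ and solves with $r$ matrices $A+\alpha_i^{-1}B^\top B$. Then $\Theta(\kappa^{1/(4r)})$ solves are necessary and sufficient to halve the energy error. In particular, the order $\kappa^{1/4}$ is attainable with a single parameter, although neither GMRES method attains it.

In both lower bounds the parameters may depend on $\mu$, $\Lambda$ and $K$, but not on the individual system.

The paper is organized as follows. Section 2 gives two other descriptions of $\chi$. In Section 3, we study the preconditioned matrix and determine the rate of GMRES. In Section 4, we construct the method with $r$ parameters and prove its optimality. Section 5 contains the conclusions.

## 2. The Cahouet–Chabard constant

Inequalities between symmetric matrices refer to their quadratic forms, and $\|u\|_X^2=\langle Xu,u\rangle$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $K$. We put $\tau=\tan\vartheta=\sqrt{K-1}$.

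For an SPD matrix $X$, let $X_\alpha=(X^{-1}+\alpha^{-1}I)^{-1}$ and $X_\infty=X$. For finite $\alpha>0$,
$$\langle X_\alpha u,u\rangle=\min_w\bigl(\|w\|_X^2+\alpha\|w-u\|^2\bigr).\tag{2.1}$$
By the Woodbury formula,
$$S_\alpha=B(A+\alpha^{-1}B^\top B)^{-1}B^\top.\tag{2.2}$$

Let $V=\ker C$, and let $\Pi=I-C^\top(CC^\top)^{-1}C$ be the orthogonal projection onto $V$. With respect to $\mathbb R^m=V\oplus V^\perp$, write
$$S=\begin{pmatrix}T&TE\\E^\top T&\Sigma+E^\top TE\end{pmatrix},\qquad S^{-1}=\begin{pmatrix}T^{-1}+E\Sigma^{-1}E^\top&-E\Sigma^{-1}\\-\Sigma^{-1}E^\top&\Sigma^{-1}\end{pmatrix},\tag{2.3}$$
where $T$ and $\Sigma$ are SPD. Put $L_\alpha=\Pi S_\alpha|_V$.

**Lemma 2.1.** *For every $\alpha>0$,*
$$\chi(\alpha)=1+\bigl\|(I+\alpha T^{-1})^{-1/2}E\,(I+\alpha^{-1}\Sigma)^{-1/2}\bigr\|^2,\tag{2.4}$$
*and $\chi(\alpha)$ is also the smallest number for which $T_\alpha\le\chi(\alpha)L_\alpha$.*

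*Proof.* Multiplying $C$ on the left by a nonsingular matrix does not change $\chi(\alpha)$, so we may take $C=(0\ \ I)$. Then $\Sigma(\alpha)$ is the Schur complement of $S+\alpha I$ on $V^\perp$, that is,
$$\Sigma(\alpha)=\Sigma+\alpha I+E^\top T_\alpha E.$$
Hence $\chi(\alpha)=1+\|T_\alpha^{1/2}E(\Sigma+\alpha I)^{-1/2}\|^2$, which is (2.4). Likewise, $L_\alpha^{-1}$ is the Schur complement of $S^{-1}+\alpha^{-1}I$ on $V$, that is,
$$L_\alpha^{-1}=T_\alpha^{-1}+E(\Sigma+\alpha I)^{-1}E^\top.$$
The largest eigenvalue of $T_\alpha^{1/2}L_\alpha^{-1}T_\alpha^{1/2}$ is therefore the same number. □

In view of (2.1), the second description says that $V$ is a K-closed subspace in the sense of interpolation theory [17].

**Remark 2.1.** The constant $\chi$ can stay bounded while $\kappa$ grows. Let $S$ be the vector Laplacian and $C$ the divergence for the Mini element on quasi-uniform meshes of a Lipschitz polygon, with Dirichlet conditions and $L^2$-orthonormal bases. By [15, (4.2)], there is a mesh-independent $c_0>0$ such that
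$$\alpha\langle\Sigma(\alpha)^{-1}q,q\rangle\ge c_0\min_{q=q_1+q_2}\bigl(\|q_1\|_{H^1}^2+\alpha\|q_2\|_{L^2}^2\bigr)\qquad(\alpha\ge1)$$
for discrete pressures $q,q_1,q_2$ of mean zero. Since $\|C^\top q_1\|\le\|q_1\|_{H^1}$ and $\|C^\top q_2\|_{S^{-1}}\le\|q_2\|_{L^2}$, this gives $\chi(\alpha)\le1/c_0$. For $\alpha<1$, we have $\chi(\alpha)\le1+1/\lambda_{\min}(S)$. Thus $\chi$ is bounded under mesh refinement. By (1.3), this remains true for any $S$ that is spectrally equivalent to the Laplacian.

Every pair $(S,V)$ comes from a system (1.1), for instance with $A=S^{-1}$ and $B=I$. The class $\mathcal P(\mu,\Lambda,K)$ is closed under direct sums. We build hard problems as direct sums, with weights supplied by the following standard duality argument; compare [10].

**Lemma 2.2.** *Let $\mathcal R$ be a finite-dimensional real space of continuous complex functions on a compact set $Z$. Let $\lambda$ be a real linear functional on $\mathcal R$ with $|\lambda(q)|\le\Gamma\max_Z|q|$. Then there are finitely many points $z_i\in Z$ and weights $\omega_i>0$ with sum $1$ such that*
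$$|\lambda(q)|^2\le\Gamma^2\sum_i\omega_i|q(z_i)|^2\qquad(q\in\mathcal R).$$

*Proof.* The functionals $q\mapsto\operatorname{Re}(e^{\mathrm i\phi}q(z))$, with $z\in Z$ and $\phi\in\mathbb R$, form a compact set in a finite-dimensional space. Its convex hull is compact, and it contains $\lambda/\Gamma$ by the separation theorem. Write $\lambda/\Gamma$ as a finite convex combination and apply the Cauchy–Schwarz inequality. □

## 3. Spectral properties of the preconditioned matrix and the rate of GMRES

In this section, we show that $\chi(\alpha)$ controls the opening angle of a numerical range, and we convert that angle into a convergence rate.

Let $\mathcal D=\operatorname{diag}(A,\ \alpha I,\ \beta I+\alpha^{-1}CC^\top)$. Multiplying $\mathcal A$ and $P_{NBT}$ on both sides by $\mathcal D^{-1/2}$ gives
$$\hat{\mathcal A}=\begin{pmatrix}I&\hat B^\top&0\\-\hat B&0&-\hat C^\top\\0&\hat C&0\end{pmatrix},\qquad\hat P=\begin{pmatrix}I&\hat B^\top&0\\-\hat B&I&-\hat C^\top\\0&0&I\end{pmatrix},$$
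where $\hat B=\alpha^{-1/2}BA^{-1/2}$ and $\hat C=(\alpha\beta I+CC^\top)^{-1/2}C$. The matrix $\mathcal M=\hat P^{-1}\hat{\mathcal A}$ in the Euclidean norm represents $P_{NBT}^{-1}\mathcal A$ in the $\mathcal D$-norm. Write $\hat S=S/\alpha=\hat B\hat B^\top$, $\hat T=T/\alpha$ and $\hat\Sigma=\Sigma/\alpha$. Let $J:\mathbb R^p\to V^\perp$ be the inverse of $\hat C|_{V^\perp}$. We always have $\|\hat C\|\le1$, and $\|J\|^2\le2$ holds if
$$0\le\alpha\beta\le\lambda_{\min}(CC^\top).\tag{3.1}$$

The matrix $\hat P-\hat{\mathcal A}$ maps $(x,y,z)$ to $(0,y,d)$, where $d=z-\hat Cy$. Hence $\mathcal M$ and $\mathcal M^{-1}$ are block upper triangular with leading block $I$. We describe the trailing block in the coordinates $\xi=(v,d,w)$, where $y=v+w$ with $v\in V$ and $w\in V^\perp$.

The equation $\hat{\mathcal A}(x',y',z')=(0,y,d)$ reduces to $\hat Sy'-\hat C^\top z'=y$ and $\hat Cy'=d$. By (2.3), its solution satisfies
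$$w'=Jd,\qquad v'=\hat T^{-1}v-EJd,\qquad z'=J^\top(E^\top v+\hat\Sigma Jd-w),\qquad d'=z'-d.$$
Since $\mathcal M^{-1}=I+\hat{\mathcal A}^{-1}(\hat P-\hat{\mathcal A})$, the trailing block of $\mathcal M^{-1}$ is
$$\mathcal N_{NBT}=\begin{pmatrix}I+\hat T^{-1}&-EJ&0\\J^\top E^\top&J^\top\hat\Sigma J&-J^\top\\0&J&I\end{pmatrix}.\tag{3.2}$$

By [21, Lemma 4 and Corollary 6], GMRES-accelerated ADMM is governed by the Douglas–Rachford matrix
$$\mathcal M_{DR}=\tfrac12\bigl(I-(2\Pi-I)(I-\hat S)(I+\hat S)^{-1}\bigr).$$
Our statements about ADMM refer to this matrix. It maps $y+\hat Sy$ to $\Pi\hat Sy+(I-\Pi)y$, so (2.3) gives
$$\mathcal N_{DR}=\mathcal M_{DR}^{-1}=\begin{pmatrix}I+\hat T^{-1}&-E\\E^\top&I+\hat\Sigma\end{pmatrix}.\tag{3.3}$$
Here $\mathcal N_{DR}-I$ is a partial inverse of $\hat S$ in the sense of Spingarn [19]. By (2.4), the size of the skew part of (3.3) relative to its symmetric part is exactly $\sqrt{\chi(\alpha)-1}$. This is the origin of the angle $\vartheta$.

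**Lemma 3.1.** *Let $\alpha\in[\mu,\Lambda]$ and $\chi(\alpha)\le K$, and assume (3.1). Let $\mathcal N$ be $\mathcal N_{NBT}$ or $\mathcal N_{DR}$. Then $\|\mathcal N^{-1}\|\le4$, and the numerical range of $\mathcal N$ lies in the convex set*
$$W=\Bigl\{\zeta:\ 0\le\operatorname{Re}\zeta\le\frac{4\kappa}\varrho,\ \ |\operatorname{Im}\zeta|\le2+\tau\min\bigl\{\operatorname{Re}\zeta+2,\ 4\sqrt{\varrho(\operatorname{Re}\zeta+2)}\bigr\}\Bigr\}.$$

*Proof.* Consider $\mathcal N_{NBT}$. For a complex unit vector $\xi=(v,d,w)$, put
$$\zeta=\langle\mathcal N\xi,\xi\rangle,\qquad a=\|v\|_{I+\hat T^{-1}},\qquad b=\|Jd\|_{I+\hat\Sigma}.$$
By (3.2) and (2.4),
$$\operatorname{Re}\zeta=a^2+b^2-\|Jd\|^2+\|w\|^2\ge\max\{0,a^2+b^2-2\},\qquad|\operatorname{Im}\zeta|\le2\tau ab+2.$$
The numbers $\alpha/\mu$ and $\Lambda/\alpha$ are $\varrho$ and $\kappa/\varrho$ in some order. Moreover, $a^2\le2(\alpha/\mu)\|v\|^2$ and $b^2\le4(\Lambda/\alpha)\|d\|^2$. Thus $\operatorname{Re}\zeta\le4\kappa/\varrho$ and $\min\{a,b\}\le2\sqrt\varrho$. Together with $a^2+b^2\le\operatorname{Re}\zeta+2$, this gives $\zeta\in W$.

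Next let $(x^+,y^+,z^+)=(I-\mathcal M)(x,y,z)=\hat P^{-1}(0,y,d)$. Then $z^+=d$, and $(x^+,y^+)$ is obtained from $(0,y+\hat C^\top d)$ by inverting the identity plus a skew-symmetric matrix. Therefore
$$\|(x^+,y^+)\|\le\sqrt2\,\|\xi\|,\qquad\|z^+\|\le\|\xi\|.\tag{3.4}$$
It follows that $\|(I-\mathcal N^{-1})\xi\|^2=\|y^+\|^2+\|z^+-\hat Cy^+\|^2\le9\|\xi\|^2$, so $\|\mathcal N^{-1}\|\le4$.

For $\mathcal N_{DR}$, take $\xi=(v,w)$ and $b=\|w\|_{I+\hat\Sigma}$. Then $\operatorname{Re}\zeta=a^2+b^2\ge1$ and $|\operatorname{Im}\zeta|\le2\tau ab$, and both assertions follow. □

The set $W$ contains the origin, so the usual field-of-values bound does not apply. We use Faber polynomials, as in [8], on a set from which a neighbourhood of the origin has been removed.

We need the following fact. Let $Z$ be a compact connected set with more than one point and with connected complement. Let $\varphi$ map its exterior conformally onto the exterior of the unit disc, fixing $\infty$. Then the Faber polynomial $F_k$, the polynomial part of $\varphi^k$, satisfies $\max_Z|F_k|\le c_Fk$ for $k\ge1$, with an absolute constant $c_F$. A stronger bound is proved in [13].

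By the maximum principle, $|F_k-\varphi^k|\le c_Fk+1$ outside $Z$. If $0\notin Z$, one of the choices $q=F_k/F_k(0)$ and $q=1$ therefore gives
$$\deg q\le k,\qquad q(0)=1,\qquad\max_Z|q|\le2(c_Fk+1)|\varphi(0)|^{-k}.\tag{3.5}$$
The polynomial $q$ is real if $Z$ is symmetric about the real axis.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, for every $k\ge0$ there is a real polynomial $q$ with $\deg q\le k$, $q(0)=1$ and*
$$\|q(\mathcal N^{-1})\|\lesssim\kappa^2\exp\bigl(-c_2k/\Phi(\alpha)\bigr),$$
*where $c_2>0$ depends only on $K$.*

*Proof.* Let
$$\Omega=\{\zeta:\ \operatorname{dist}(\zeta,W)\le1/16,\ |\zeta|\ge1/8\}.$$
The removed disc crosses the left edge of the enlarged convex set. Hence $\Omega$ is a closed Jordan region, and its perimeter is $\lesssim\kappa$. By Lemma 3.1, it contains the spectrum of $\mathcal N$ in its interior, and $\|(\zeta I-\mathcal N)^{-1}\|\le16$ on $\partial\Omega$. Cauchy's formula gives
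$$\|q(\mathcal N^{-1})\|\lesssim\kappa\max_{\zeta\in\Omega}|q(1/\zeta)|.\tag{3.6}$$
Let $\mathcal G$ be the Green function of the complement of $\Omega$ with pole at $\infty$, extended by zero to $\Omega$. We claim that
$$\mathcal G(0)\gtrsim1/\Phi(\alpha).\tag{3.7}$$

Put $\eta=\zeta+3+3/\tau$ and $c_*=2+2\tau$. On $\Omega$, the definition of $W$ implies
$$|\arg\eta|\le\vartheta,\qquad\operatorname{Re}\sqrt{-\eta}\le\frac{|\operatorname{Im}\eta|}{2\sqrt{\operatorname{Re}\eta}}\le c_*\sqrt\varrho.$$
Let $R_1=4c_*^2\varrho/\sin^2(\vartheta/2)$. Since $\varrho\le\kappa/\varrho$, there is $R_2$ with $R_1\le R_2\lesssim\kappa/\varrho$ such that $|\eta|\le R_2$ on $\Omega$.

Comparison with the Green function of a disc shows that $\mathcal G\ge\log2$ on $|\eta|=2R_2$. The function $\operatorname{Re}\sqrt{-\eta}=|\operatorname{Im}\sqrt\eta|$ is subharmonic in the plane. The maximum principle therefore gives
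$$\mathcal G(\zeta)\ge\frac{\log2}{\sqrt{2R_2}}\bigl(\operatorname{Re}\sqrt{-\eta}-c_*\sqrt\varrho\bigr)\qquad(|\eta|\le2R_2).$$
On the arc $|\eta|=R_1$, $|\arg\eta|\ge\vartheta$, we have $\operatorname{Re}\sqrt{-\eta}\ge2c_*\sqrt\varrho$. Hence $\mathcal G\gtrsim\varrho/\sqrt\kappa$ on this arc.

The domain $|\eta|<R_1$, $|\arg\eta|>\vartheta$ does not meet $\Omega$. In it, the harmonic function $\operatorname{Re}(-\eta/R_1)^\gamma$ vanishes on the two boundary rays and is at most $1$ on the arc. A second comparison, evaluated at $\eta=-1$, yields
$$\mathcal G(-4-3/\tau)\gtrsim\varrho\,\kappa^{-1/2}R_1^{-\gamma}\gtrsim1/\Phi(\alpha).$$
The function $\mathcal G$ is positive and harmonic within distance $1/16$ of the half-line $\zeta\le0$. Harnack's inequality along $[-4-3/\tau,0]$ now proves (3.7).

Apply (3.5) to $Z=\{1/\zeta:\zeta\in\Omega\}$. By conformal invariance and the symmetry of Green functions, $\log|\varphi(0)|=\mathcal G(0)$. Combine this with (3.6) and (3.7). The factor $c_Fk+1$ is absorbed by halving the exponent, at the cost of a factor $\lesssim\Phi(\alpha)\le\kappa$. □

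Let $\mathbf r_k$ denote the $k$th residual of GMRES for $P_{NBT}^{-1}\mathcal A$ or for $\mathcal M_{DR}$.

**Theorem 3.1.** *Let $K>1$, $\alpha\in[\mu,\Lambda]$ and $\chi(\alpha)\le K$, and assume (3.1). Then GMRES for $P_{NBT}^{-1}\mathcal A$ in the $\mathcal D$-inner product satisfies*
$$\|\mathbf r_k\|_{\mathcal D}\le c_1\kappa^2\exp\bigl(-c_2k/\Phi(\alpha)\bigr)\|\mathbf r_0\|_{\mathcal D}\qquad(k\ge1),$$
*where $c_1,c_2>0$ depend only on $K$. For Euclidean GMRES, the bound holds in the Euclidean norm with the additional factor $\operatorname{cond}(\mathcal D)^{1/2}$. For $\mathcal M_{DR}$, it holds in the Euclidean norm without this factor.*

*Proof.* Take $q$ of degree at most $k-1$ from Lemma 3.2 and use the residual polynomial $(1-\theta)q(\theta)$. The matrix $q(\mathcal M)$ acts on the coordinates $\xi$ as $q(\mathcal N_{NBT}^{-1})$, and $\|\xi\|\le2\|(x,y,z)\|$. By (3.4),
$$\|(I-\mathcal M)q(\mathcal M)\|\le2\sqrt3\,\|q(\mathcal N_{NBT}^{-1})\|.$$
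The minimal residual property gives the first assertion, and a change of norm gives the second. For $\mathcal M_{DR}$, use $q$ itself. □

Next, we show that $\Phi(\alpha)$ cannot be improved, whatever the parameters are.

**Theorem 3.2.** *Let $K>1$, $\kappa\ge144$, $\alpha>0$, $\beta\ge0$ and $k\ge1$. Choose one of the three GMRES methods in Theorem 3.1. Then there are a system in $\mathcal P(\mu,\Lambda,K)$ satisfying (3.1) and an initial residual $\mathbf r_0\ne0$ such that, in the norm of that method,*
$$\|\mathbf r_k\|\ge\exp\bigl(-c_3k/\Phi(\alpha)\bigr)\|\mathbf r_0\|,$$
*where $c_3$ depends only on $K$.*

*Proof.* We first find a large set of attainable eigenvalues. Take $n=m=2$, $B=I$, $A=S^{-1}$ and $C=(0,\sqrt{1+\alpha\beta})$. Then (3.1) holds, the blocks $T,E,\Sigma,J$ are scalars, and $J^{-2}\in[1/2,1]$. By (3.2) and (3.3), a number $\zeta\ne1$ is an eigenvalue of $\mathcal N$ if
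$$(1+\hat T^{-1}-\zeta)(\hat\Sigma-\psi(\zeta))+E^2=0,\tag{3.8}$$
where $\psi(\zeta)=J^{-2}\zeta+1/(\zeta-1)$ for $\mathcal N_{NBT}$, and $\psi(\zeta)=\zeta-1$ for $\mathcal N_{DR}$. Call $\zeta$ *attainable* if it is an eigenvalue for such a system in $\mathcal P(\mu,\Lambda,K)$.

Let $\zeta=3+te^{\mathrm i\phi}$ with $t\ge0$ and $|\phi|\le\vartheta$. For both functions $\psi$, the number $\operatorname{Im}\psi$ is a positive multiple of $\operatorname{Im}\zeta$, and
$$\tfrac12\operatorname{Re}\zeta\le\operatorname{Re}\psi\le2\operatorname{Re}\zeta,\qquad|\operatorname{Im}\psi|\le\tau\operatorname{Re}\psi.$$
The choice
$$\hat T^{-1}=\operatorname{Re}\zeta-1,\qquad\hat\Sigma=\operatorname{Re}\psi,\qquad E^2=\operatorname{Im}\zeta\,\operatorname{Im}\psi$$
satisfies (3.8). It also gives $TE^2/\Sigma\le\tau^2$, so $\chi\le K$ by Lemma 2.1. By (2.3), the traces of $\hat S$ and $\hat S^{-1}$ are at most $3K\operatorname{Re}\zeta$. Hence $\zeta$ is attainable whenever $\operatorname{Re}\zeta\le\varrho/(3K)$.

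Further real eigenvalues come from $E=0$, for which $\chi=1$. Varying $T$ gives the interval $[1+\alpha/\Lambda,\,1+\alpha/\mu]$. Varying $\Sigma$ gives all $\zeta$ with $\max\{3,2\mu/\alpha\}\le\zeta\le\Lambda/(2\alpha)$. One of these intervals has endpoint ratio at least $\kappa/(6\varrho)\ge2$. If $\alpha\in[\mu,\Lambda]$, one of them contains $[3,\kappa/(2\varrho)]$.

We now choose a compact set $Z$ of attainable points whose Green function $\mathcal G$, with pole at $\infty$, satisfies
$$\mathcal G(0)\le c_3/\Phi(\alpha).\tag{3.9}$$
If $\varrho\le36K$, take the interval with endpoint ratio at least $\kappa/(6\varrho)$. Its Green function satisfies $\mathcal G(0)\lesssim\sqrt{\varrho/\kappa}\lesssim1/\Phi(\alpha)$.

If $\varrho>36K$, put $R_1=\varrho/(6K)$ and $R_2=\kappa/(4\varrho)$, and take
$$Z=\{3+te^{\mathrm i\phi}:\ 0\le t\le R_1,\ |\phi|\le\vartheta\}\cup[3,3+R_2].$$
On $|\zeta-3|=R_1$, comparison with the Green function of the segment gives $\mathcal G\le2\operatorname{arsinh}\sqrt{R_1/R_2}$. The map $((3-\zeta)/R_1)^\gamma$ sends the part of this disc outside the sector onto a half-disc. The harmonic measure of its arc, seen from $\zeta=0$, is thus $(4/\pi)\arctan\bigl((3/R_1)^\gamma\bigr)$. Consequently $\mathcal G(0)\lesssim(R_1/R_2)^{1/2}R_1^{-\gamma}$, which proves (3.9).

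By the Bernstein–Walsh inequality and the symmetry of Green functions, every real polynomial $q$ of degree at most $k$ satisfies $|q(0)|\le e^{k\mathcal G(0)}\max_Z|q(1/\zeta)|$. Lemma 2.2 gives points $\zeta_i\in Z$ and weights $\omega_i$ such that
$$\sum_i\omega_i|q(1/\zeta_i)|^2\ge e^{-2k\mathcal G(0)}|q(0)|^2.\tag{3.10}$$

For each $i$, take a small system whose preconditioned matrix has the eigenvalue $1/\zeta_i$, and a complex eigenvector of squared norm $\omega_i$. Form the direct sum of two copies of each of these systems. On the two copies, let $\mathbf r_0$ be the real part and the imaginary part of the eigenvector, respectively. Then $\|\mathbf r_0\|=1$, and the squared residual produced by a real polynomial $q$ is the left side of (3.10). The assertion follows from (3.9). □

**Remark 3.1.** For $\kappa\ge144$, $\alpha\in[\mu,\Lambda]$ and $\varepsilon\le1/\kappa$, the two theorems give the worst-case count $\Theta(\Phi(\alpha)\log(1/\varepsilon))$ in the $\mathcal D$-norm, subject to (3.1). Since $\gamma<1$, the function $\Phi$ has its unique minimum at $\alpha=\sqrt{\mu\Lambda}$. This minimum is $\kappa^{1/3}$ for $K=2$ and $\kappa^{3/8}$ for $K=4$. The Frobenius-norm rule of [14, Remark 2.1] does not involve the entries of $A$ or $B$, so rescaling $A$ moves the minimizer arbitrarily far from the value given by that rule.

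## 4. An optimal method with $r$ factorizations

In this section, we no longer restrict attention to a Krylov method with a fixed preconditioner. Put $y_0=C^\top(CC^\top)^{-1}h$ and $y=y_0+v_*$. Then (1.1) reduces to
$$Tv_*=\hat g,\qquad\hat g=\Pi\bigl(BA^{-1}(f-B^\top y_0)-g\bigr),\tag{4.1}$$
with $x=A^{-1}(f-B^\top y)$ and $z=(CC^\top)^{-1}C(g-Bx)$. The energy error $\|v-v_*\|_T$ of $v\in V$ equals the $A$-norm of the resulting error in $x$.

An *$r$-parameter method* for (4.1) fixes $\alpha_1,\dots,\alpha_r\in(0,\infty]$ from the knowledge of $\mu$, $\Lambda$ and $K$. Starting from $\hat g$, it may do the following:

- form linear combinations, with coefficients that may depend on the problem in any way;
- apply $\Pi$;
- apply any $S_{\alpha_i}$, which by (2.2) counts as one *solve*.

It returns a vector in $V$. Such a method needs $r$ factorizations besides that of $CC^\top$.

For the construction, put
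$$\rho=\kappa^{1/(2r)},\qquad\alpha_i=\mu\rho^{2i-1}\quad(i=1,\dots,r).\tag{4.2}$$
For $\alpha_i\le b\le\rho\alpha_i$, we have $S_b=Y^{-1}S_{\alpha_i}$, where $Y=I+(b^{-1}-\alpha_i^{-1})S_{\alpha_i}$ has its spectrum in $[\alpha_i/b,1]$. Replacing $Y^{-1}$ by a scaled Chebyshev approximation gives a symmetric operator $H_b$ on $V$ with
$$\tfrac12L_b\le H_b\le L_b.\tag{4.3}$$
It can be applied with $\nu(b)\lesssim\sqrt{b/\alpha_i}$ solves. We also put $H_\mu=L_\mu$; this operator occurs only in the analysis.

A *window* is an interval $[a,b]$ for which $H_a$ and $H_b$ have been defined. For a window, put
$$M_{ab}=aI+H_b,\qquad F_{ab}(u,w)=\|w\|_{H_b}^2+a\|w-u\|^2\qquad(u,w\in V).$$
Since $H_b\le T$, formula (2.1), Lemma 2.1 and (4.3) give
$$\min_wF_{ab}(u,w)\le\langle T_au,u\rangle\le2K\|u\|_{H_a}^2.\tag{4.4}$$
We call a pair of linear maps $(N,Q)$ on $V$ *admissible* for $[a,b]$ if $N$ is symmetric and
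$$\tfrac12M_{ab}^{-1}\le N\le2M_{ab}^{-1},\qquad F_{ab}(u,Qu)\le4K\|u\|^2_{H_a}\quad(u\in V).$$
Its *cost* is the largest number of solves used to apply $N$, $Q$ or $Q^\top$.

The map $Q$ plays the role of a prolongation. The next proof borrows polynomial stabilization from algebraic multilevel iteration [2] and a smoothing polynomial from smoothed aggregation [5].

**Lemma 4.1.** *Let $\chi\le K$. There is $D\ge1$, depending only on $K$, with the following properties.*

(1) *Every window $[a,b]$ has an admissible pair of cost at most $D\sqrt{b/a}\,\nu(b)$.*

(2) *If $[a,b]$ and $[b,c]$ have admissible pairs of costs $k_1$ and $k_2$, then $[a,c]$ has one of cost at most $D(k_1+k_2+\nu(c))$.*

*Proof.* We first show that it suffices to obtain admissibility up to constants. Let $M=M_{ab}$ and $F=F_{ab}$. Suppose that $N^0$ is symmetric and
$$M^{-1}\lesssim N^0\lesssim M^{-1},\qquad F(u,Q^0u)\lesssim\|u\|_{H_a}^2.\tag{4.5}$$
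For any $\delta\in(0,1/2]$ depending only on $K$, a bounded number of damped Richardson steps preconditioned by $N^0$ gives a symmetric $N$ with $\|I-NM\|_M\le\delta$. Put
$$Q=Q^0+N(aI-MQ^0).$$
The minimizer of $F(u,\cdot)$ is $w_*=aM^{-1}u$, and
$$F(u,w)=F(u,w_*)+\|w-w_*\|_M^2,\qquad Qu-w_*=(I-NM)(Q^0u-w_*).$$
By (4.4), $F(u,Qu)\le2K\|u\|_{H_a}^2+\delta^2F(u,Q^0u)$. Hence $(N,Q)$ is admissible for small $\delta$. Each of $N$, $Q$ and $Q^\top$ uses a bounded number of applications of $N^0$, $Q^0$, $(Q^0)^\top$ and $H_b$.

(1) The spectrum of $M_{ab}$ lies in $[a,a+b]$. A Chebyshev approximation of its inverse, of degree $\lesssim\sqrt{b/a}$, provides $N^0$. Let $l=\lfloor\sqrt{b/a}\rfloor$ and define a polynomial $q$ of degree $l$ by
$$q(b\sin^2\phi)=\frac{\sin(2l+1)\phi}{(2l+1)\sin\phi}=\frac1{2l+1}\sum_{j=-l}^l\cos2j\phi.$$
On $[0,b]$, the first expression gives $tq(t)^2\le\min\{t,a\}$, and the second gives $0\le1-q(t)\le2\min\{1,t/a\}$. Therefore
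$$tq(t)^2+a(1-q(t))^2\le\frac{10\,at}{a+t}.$$
For $Q^0=q(H_b)$, this means that $F(u,Q^0u)\le10\min_wF(u,w)$. Now (4.5) follows from (4.4).

(2) Let $(N_1,Q_1)$ and $(N_2,Q_2)$ be the pairs for $[a,b]$ and $[b,c]$. We verify (4.5) on $[a,c]$ for
$$N^0=N_2+Q_2N_1Q_2^\top,\qquad Q^0=Q_2Q_1.$$
For all $u,w\in V$,
$$F_{ac}(u,Q_2w)\le2F_{bc}(w,Q_2w)+2a\|w-u\|^2\le8KF_{ab}(u,w).\tag{4.6}$$
Taking $w=Q_1u$ gives the required bound for $Q^0$.

Taking $u=0$ in (4.6) gives $Q_2^\top M_{ac}Q_2\le8KM_{ab}$, or equivalently $Q_2M_{ab}^{-1}Q_2^\top\le8KM_{ac}^{-1}$. Since $M_{bc}\ge M_{ac}$, we obtain $N^0\lesssim M_{ac}^{-1}$.

For the opposite inequality, split $v=(v-Q_2v)+Q_2v$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\langle(N^0)^{-1}v,v\rangle&\le\|v-Q_2v\|_{N_2^{-1}}^2+\|v\|_{N_1^{-1}}^2\\&\le4F_{bc}(v,Q_2v)+4\|v\|_{H_c}^2+2\|v\|_{M_{ab}}^2\lesssim\|v\|^2_{M_{ac}}.\end{aligned}$$
The last step uses the admissibility of $Q_2$ and $H_b\le L_b\le L_c\le2H_c$. □

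**Theorem 4.1.** *Let $K>1$, $r\ge1$ and $0<\varepsilon\le1/2$. There is an $r$-parameter method, with the parameters (4.2), that returns $v$ with $\|v-v_*\|_T\le\varepsilon\|v_*\|_T$ for every system in $\mathcal P(\mu,\Lambda,K)$. It uses at most*
$$c_4\,\kappa^{1/(4r)}\log(1/\varepsilon)$$
*solves and projections, where $c_4$ depends only on $K$ and $r$.*

*Proof.* By Lemma 4.1(1), each window $[\alpha_i/\rho,\alpha_i]$ has an admissible pair of cost $\lesssim\sqrt\rho$, because $\nu(\alpha_i)\lesssim1$.

We claim that $[\alpha_i,t\alpha_i]$ has an admissible pair of cost $k(t)\lesssim\sqrt t$ for $1\le t\le\rho$. Put $R=4D^2$. For $t\le R$, use Lemma 4.1(1). For $t>R$, treat $[t\alpha_i/R,t\alpha_i]$ by Lemma 4.1(1) and merge it with $[\alpha_i,t\alpha_i/R]$. This gives
$$k(t)\le D\,k(t/R)+c_5\sqrt t,$$
where $c_5$ depends only on $K$. Since $D/\sqrt R=1/2$, the claim follows by induction.

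The $2r$ windows $[\alpha_i/\rho,\alpha_i]$ and $[\alpha_i,\rho\alpha_i]$ are adjacent and cover $[\mu,\Lambda]$. Merging them gives an admissible pair $(N,Q)$ for $[\mu,\Lambda]$ of cost $O_{K,r}(\sqrt\rho)$. Since $T/4\le\mu I+H_\Lambda\le2T$,
$$\tfrac14T^{-1}\le N\le8T^{-1}.$$

The matrix $T$ itself is not available, so we keep an approximation $s$ of $Sv$. The vector $Sv$ solves $Ys=S_{\alpha_r}v$, where $Y=I-\alpha_r^{-1}S_{\alpha_r}$ has its spectrum in $[1/(1+\rho),1]$. Start from $v=s=0$ and repeat the following two steps.

(a) Set $v^+=v+\frac18N(\hat g-\Pi s)$.

(b) Starting from $s$, apply $O(\sqrt\rho)$ Chebyshev steps to $Ys^+=S_{\alpha_r}v^+$, so that the error is reduced by the factor $1/128$.

Let $e_1=\|v-v_*\|_T$ and $e_2=\|s-Sv\|_{S^{-1}}$. Since $\|\Pi u\|_{T^{-1}}\le\|u\|_{S^{-1}}$, step (a) gives
$$e_1^+\le\tfrac{31}{32}e_1+e_2,\qquad\|v^+-v\|_T\le e_1+e_2.$$
The error operator of step (b) is a function of $S$, so $e_2^+\le(e_1+2e_2)/128$. Hence
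$$e_1^++2e_2^+\le\tfrac{63}{64}(e_1+2e_2).$$
Initially $e_1=\|v_*\|_T$ and $e_2=0$. Each repetition costs $O_{K,r}(\sqrt\rho)$ solves and projections, and $\sqrt\rho=\kappa^{1/(4r)}$. □

**Remark 4.1.** Forming $\hat g$ and recovering $x$ involve two systems with the matrix $A$. They need no further factorization. Indeed, $A\le A+\alpha_r^{-1}B^\top B\le(1+\rho)A$, so preconditioned conjugate gradients gain each digit with $O(\kappa^{1/(4r)})$ solves.

For the lower bound, we place the spectrum of $S$ in a gap between the parameters. The parameters below the gap would normally give good approximations of $S^{-1}$. The next lemma removes this information while keeping $\chi\le K$. It uses a Chebyshev–Markov rational function; see [3] for these functions.

**Lemma 4.2.** *Let $K>1$, $\ell\ge1$ and $a_1,\dots,a_\ell\in[0,1]$. Put $L=\max\{5,26/(K-1)\}$ and $t_0=(5+L)\ell^2$. There are finitely supported positive measures $\mathfrak m_t$ on $[1,t]$, for $t\ge t_0$, with the following properties.*

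(1) *The measure $\mathfrak m_t$ has $\ell+1$ atoms, and its mass at $t$ is at least $1$. Its total mass $m_0$ is independent of $t$ and is at most $K$.*

(2) *Let $\phi$ be a real rational function without poles in $[1,\infty)$. Then $t\mapsto\int\phi\,\mathrm d\mathfrak m_t$ is a rational function. Its finite poles, counted with multiplicity, are among those of $\phi(t)\prod_i(t+a_i)$. At $\infty$, its pole order does not exceed that of $\phi$.*

(3) *There is a constant $t_1\in[0,(K-1)t_0]$ such that $\int s\,\mathrm d\mathfrak m_t(s)=t+t_1$.*

*Proof.* For $s>1$, put $u=(s-1)^{-1/2}$ and $b_i=\sqrt{1+a_i}\in[1,\sqrt2]$. Define
$$\Theta(s)=2\sum_{i=1}^\ell\arctan(b_iu),\qquad\Psi(s)=\cos\Theta(s)=\frac{\operatorname{Re}\prod_i(\sqrt{s-1}+\mathrm ib_i)^2}{\prod_i(s+a_i)}.$$
The numerator is a monic polynomial of degree $\ell$ in $s$. As $\Theta$ decreases from $\ell\pi$ to $0$, the zeros of this polynomial are the $\ell$ points $s_j>1$ with $\Theta(s_j)=(j-\frac12)\pi$.

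Since $\Theta\le2\sqrt2\,\ell u$, the corresponding values of $u$ satisfy $u_j\ge(2j-1)/(2\ell)$. In particular, $s_j\le5\ell^2$. Moreover,
$$|\Psi'(s_j)|=|\Theta'(s_j)|=u_j^3\sum_i\frac{b_i}{1+b_i^2u_j^2}\ge\frac{\ell u_j^3}{1+2u_j^2},$$
and hence
$$\sum_{j=1}^\ell\frac1{|\Psi'(s_j)|}\le\sum_{j=1}^\ell\Bigl(\frac{8\ell^2}{(2j-1)^3}+\frac4{2j-1}\Bigr)\le13\ell^2.\tag{4.7}$$

For $t\ge t_0$, we have $t-s_j\ge L\ell^2$ and $\Theta(t)\le2\sqrt2/3$, so $0<\Psi(t)\le1$. Thus
$$\mathfrak m_t=\frac{\delta_t}{\Psi(t)}+\sum_{j=1}^\ell\Bigl(\frac2{L\ell^2|\Psi'(s_j)|}-\frac1{\Psi'(s_j)(t-s_j)}\Bigr)\delta_{s_j}$$
has positive weights, and its weight at $t$ is at least $1$. Furthermore,
$$\int\phi\,\mathrm d\mathfrak m_t=\Bigl[\frac{\phi(t)}{\Psi(t)}-\sum_j\frac{\phi(s_j)}{\Psi'(s_j)(t-s_j)}\Bigr]+\frac2{L\ell^2}\sum_j\frac{\phi(s_j)}{|\Psi'(s_j)|}.$$
The bracket is $\phi/\Psi$ with its principal parts at the points $s_j$ removed. The last term does not depend on $t$. Since $\Psi(\infty)=1$, this proves (2).

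For $\phi=1$, the bracket equals $1$. By (4.7), $m_0\le1+26/L\le K$, which proves (1). For $\phi(s)=s$, the integral has the form $t+t_1$. At $t=t_0$ it lies between $t_0$ and $Kt_0$, which proves (3). □

**Theorem 4.2.** *Let $K>1$, $r\ge1$ and $\kappa>1$. Suppose that an $r$-parameter method uses at most $k$ solves and returns $v$ with $\|v-v_*\|_T\le\frac12\|v_*\|_T$ for every system in $\mathcal P(\mu,\Lambda,K)$. Then*
$$k\ge\frac{c_6\,\kappa^{1/(4r)}-1}{r},$$
*where $c_6>0$ depends only on $K$.*

*Proof.* Let $\rho=\kappa^{1/(2r)}$ and $c_6=1/(8\sqrt{K(5+L)})$, with $L$ from Lemma 4.2. Assume that $rk+1\le c_6\sqrt\rho$. We construct a system on which the method fails.

*Choice of a gap.* Move each parameter to the nearest point of $[\mu,\Lambda]$. The resulting points divide this interval into two end intervals and $r-1$ inner intervals, some of which may be degenerate. The product of their endpoint ratios is $\rho^{2r}$. Hence an end interval has ratio at least $\rho$, or an inner interval has ratio at least $\rho^2$.

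After scaling $S$ and the parameters by a common factor, this interval is $[1,R]$. Each original parameter is either *low*, meaning $\alpha_i\le1$, or *high*, meaning $\alpha_i\ge R$. Let $r_-$ and $r_+$ be their numbers, and put
$$\ell=kr_-+1,\qquad d=kr_++1.$$
For an end interval, $\ell d=rk+1$. For an inner interval, $\ell d\le(rk+1)^2$. In both cases $\ell d\le c_6\sqrt R$, that is,
$$\sqrt{Kt_0/R}\le\frac1{8d},\qquad\text{where }t_0=(5+L)\ell^2.\tag{4.8}$$

*The building blocks.* Apply Lemma 4.2 to the list that contains each low parameter $k$ times, together with one zero. For $t\in[t_0,R]$, let $S$ be multiplication by $s$ on $L^2(\mathfrak m_t)$, and let $V$ be the space of constants. The spectrum of $S$ lies in $[1,R]$, and $\Pi\phi(S)|_V$ is the scalar $m_0^{-1}\int\phi\,\mathrm d\mathfrak m_t$. In particular, $T\le t$, and
$$L_\alpha\ge\frac1{m_0}\,\frac{\alpha t}{\alpha+t}\ge\frac{T_\alpha}K\qquad\text{for every }\alpha>0.$$
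Thus $\chi\le K$ by Lemma 2.1. We label the blocks by $\sigma=t+t_1$, so that $T=\sigma/m_0$. Every $\sigma\in[Kt_0,R]$ occurs.

*Form of the output.* Consider any finite direct sum of these blocks. The output of the method is a linear combination of vectors
$$\Pi\phi_1(S)\Pi\cdots\Pi\phi_j(S)\hat g,$$
where each $\phi_i$ is a product of functions $\alpha s/(\alpha+s)$, with at most $k$ factors in total. For $\alpha=\infty$, the factor is $s$.

By Lemma 4.2(2), the low parameters produce no poles in $\sigma$. On the block with label $\sigma$, the output is therefore $\psi(\sigma)\hat g$, with one real rational function $\psi$ for all blocks. Each high parameter $\alpha$ contributes a pole of order at most $k$ at $t_1-\alpha$, or at $\infty$ if $\alpha=\infty$. There are no other poles.

The error on this block is $q(\sigma)v_*$, where $q(\sigma)=1-\sigma\psi(\sigma)/m_0$. By (4.8) and Lemma 4.2(3), the possible poles of $q$ lie in $(-\infty,-R/2]\cup\{\infty\}$. Thus $q(0)=1$, and $q$ belongs to a fixed linear space $\mathcal R$ of rational functions with prescribed poles of total multiplicity at most $d$.

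*The approximation estimate.* The map
$$\sigma\mapsto\sqrt{\frac{Kt_0-\sigma}{R-\sigma}}$$
sends the complement of $[Kt_0,R]$ conformally onto the right half-plane. It sends $0$ into $(0,1/(8d)]$, and it sends all the prescribed poles into $[1/2,1]$. Multiply $q$ by the Blaschke factors of these poles and apply the maximum principle. This gives
$$|q(0)|\le\Bigl(\frac{4d+1}{4d-1}\Bigr)^d\max_{[Kt_0,R]}|q|\le\frac53\max_{[Kt_0,R]}|q|\qquad(q\in\mathcal R).$$

Lemma 2.2 now provides labels $\sigma_i$ and weights $\omega_i$. Take the direct sum of the corresponding blocks, and choose $\hat g$ so that $v_*$ has squared $T$-norm $\omega_i$ on block $i$. Then $\|v_*\|_T=1$, and every possible output satisfies
$$\|v-v_*\|_T^2=\sum_i\omega_iq(\sigma_i)^2\ge\frac9{25}>\frac14.$$
This contradicts the hypothesis. □

**Remark 4.2.** The restriction $K>1$ is necessary in Theorem 4.2. If $\chi=1$, then $E=0$ and $v_*=S^{-1}\hat g$. The single parameter $\alpha=\mu$ then halves the error with a bounded number of solves, through the series $S^{-1}=\sum_{j\ge0}\mu^j(S+\mu I)^{-j-1}$.

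## 5. Conclusions

For three-by-three block saddle-point problems whose Cahouet–Chabard constant is at most a fixed $K>1$, we have determined the worst-case rate of GMRES with the preconditioner (1.2). This covers every $\alpha\in[\mu,\Lambda]$ and every $\beta$ satisfying (3.1). The optimal order is attained at $\alpha=\sqrt{\mu\Lambda}$, where the exponent of $\kappa$ is
$$\frac{\pi}{4\,(\pi-\arccos K^{-1/2})}.$$
The matrix governing GMRES-accelerated ADMM has the same exponent. Among all $r$-parameter methods, the optimal exponent is $1/(4r)$, independently of $K$. Thus a nested iteration with the same two factorizations has a strictly smaller worst-case exponent than either GMRES method, and each further factorization lowers the exponent again.

The results are worst-case statements in exact arithmetic, with parameters fixed before the individual system is seen. The constants in Theorem 4.1 are large, and we have not tested the method numerically.
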